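\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[margin=1.25in]{geometry}

\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}

\begin{document}

\title[Moments of the EMD for an arbitrary cost]{The moments of the earth mover's distance for an arbitrary cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known exact formulas for the expected earth mover's distance (EMD) between random histograms require a cost with the Monge property, which in practice means that the bins lie on a line. We remove this hypothesis. For any number of histograms and any cost array, we write the generating function of each moment as an explicit finite sum, with weights that do not depend on the cost. For the mean EMD between two histograms with $p$ and $q$ bins, the result is $(1-t)^{-p-q}$ times the generating polynomial of the optimal assignment costs of all square submatrices. We deduce that the palindromicity and unimodality conjectured by Bourn and Willenbring for the line hold in every finite metric space, whereas real-rootedness, also known for the line, can fail. On the line itself, we prove palindromicity and unimodality for any number of histograms and every moment.
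\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}

We solve, for every cost function, a problem treated on the line by Bourn and Willenbring \cite{bw} and by Erickson \cite{e21}: to find the expected earth mover's distance (EMD) among $d$ uniformly random histograms or probability distributions. Both papers rest on the Monge property of the cost, which says that a single greedy rule always produces an optimal transport plan. This property fails already for an image with four pixels. For a general cost, the optimal plans are governed by an arbitrary regular triangulation of a product of simplices, and there is no such rule to enumerate.

It turns out that the plans need not be known. Let $C$ be any real $p\times q$ matrix, and let $A_C(I,J)$ be the cost of a cheapest bijection from a set $I$ of rows to a set $J$ of columns. Summing over all pairs of histograms $\mu,\nu$ with a common number $s$ of data points, we will prove that
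\begin{equation}
\label{headline}
\sum_{s\ge1}t^s\sum_{\mu,\nu}\EMD_C(\mu,\nu)=\frac{1}{(1-t)^{p+q}}\sum_{|I|=|J|}A_C(I,J)\,t^{|I|}.
\end{equation}
This is the simplest case of a formula that holds for every number of histograms and every moment.

Section \ref{s:example} illustrates \eqref{headline} on the four-pixel image. In Section \ref{s:cost} we set up the generating functions and state the reciprocity law on which the argument depends; its proof is postponed to Section \ref{s:proof}.

Section \ref{s:moments} contains the main result (Theorem \ref{main}). We specialize it to two histograms, and then extend \eqref{headline} from uniform distributions to Dirichlet distributions with arbitrary parameters.

In Section \ref{s:numerator} we study the numerator of the generating function. For two histograms on the line, Bourn and Willenbring conjectured that it is palindromic and unimodal. This was proved by Bourn and Erickson \cite{be}, and Ding and Zeng \cite{dz} then showed that it is real-rooted. We prove that in every finite metric space the numerator is $\gamma$-positive and log-concave, and we obtain the interpretation of its $\gamma$-coefficients requested in \cite{dz}. We show that it need not be real-rooted. We also prove $\gamma$-positivity for the numerators of \cite{e21}, for any number of histograms on $[n]$ and for every moment. Section \ref{s:geometry} describes what our formulas say about the Segre embedding.

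Much has been added to the one-dimensional theory since \cite{bw} and \cite{e21}. For $d=2$, there are closed formulas for distributions in \cite{fv}, and for histograms in \cite{be}, the latter by way of \cite{dfnw}. The case $C(i,j)=|i-j|$ of \eqref{headline} is Theorem 3.1 of \cite{be}, where it is phrased in terms of Young diagrams. Arbitrary Monge matrices are treated in \cite{ek}, and an integral formula for $d$ distributions on the line is given in \cite{e24}.

Away from the Monge setting we know of two precedents, both concerning the mean in the limit $s\to\infty$. First, that limit of \eqref{headline} is equivalent to a theorem of Gelfand, Kapranov, and Zelevinsky \cite{gkz} on the product of all minors of a matrix, and their theory gives a corresponding statement for $d>2$ in terms of hyperdeterminants. We explain this in Section \ref{s:geometry}, but our proofs do not use it. Second, Xu \cite{xu} recently found an identity between random assignment and semidiscrete transport, which corresponds to a further limit (see Section \ref{s:dirichlet}). The formulas for finite $s$ and for higher moments appear to be new. Our method adapts the alternating sum that defines Stanley's local $h$-polynomial \cite{st92}; Ehrhart reciprocity was used in a similar way, without weights, in \cite{dnv}.

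\section{EMD on four pixels: summary and an example}
\label{s:example}

Consider a $2\times2$ image with the taxicab distance. Numbering the pixels in cyclic order, we have the cost matrix
\[
C=\begin{bmatrix}0&1&2&1\\1&0&1&2\\2&1&0&1\\1&2&1&0\end{bmatrix}.
\]
In a Monge matrix, the difference of any two rows is monotone. Here two of those differences are $(-1,1,1,-1)$ and $(-1,-1,1,1)$, and no ordering of the columns makes both of them monotone. So the methods of \cite{bw,e21,ek} do not apply.

To use \eqref{headline}, we add up the assignment costs of the $k\times k$ submatrices:
\begin{itemize}
\item For $k=1$, this is the sum of the entries, which is $16$.
\item For $k=2$, the pairs $I,J$ with exactly one common pixel contribute $2\cdot16$, and the six complementary pairs contribute $2$ each. The total is $44$.
\item For $k=3$, the cost is the distance between the two omitted pixels, so the total is $16$.
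\item For $k=4$, the cost is $0$.
\end{itemize}
The generating function is therefore
\[
\frac{16t+44t^2+16t^3}{(1-t)^8}=16t+172t^2+944t^3+\cdots.
\]
There are $16$, $100$, and $400$ pairs of histograms for $s=1,2,3$, so the expected values are $1$, $1.72$, and $2.36$. For two random probability distributions, formula \eqref{mean} below gives
\[
\frac{3!\,3!}{7!}\,(16+44+16)=\frac{19}{35}.
\]
The numerator is palindromic, and it can be written as $16t(1+t)^2+12t^2$. We will see that every metric behaves in this way.

\section{EMD for an arbitrary cost array}
\label{s:cost}

\subsection{Definitions and notation}

We write $[n]=\{1,\dots,n\}$, and $|x|$ for the sum of the entries of a vector $x$. As in \cite{e21}, $\mathcal P_n$ is the simplex of probability distributions on $[n]$, and $\mathcal C(s,n)$ is the set of \textbf{histograms} $\mu\in\mathbb Z_{\ge0}^n$ with $|\mu|=s$.

Fix $d\ge2$, positive integers $n_1,\dots,n_d$, and any function $C\colon[n_1]\times\cdots\times[n_d]\to\mathbb R$. Let $\bmu=(\mu_1,\dots,\mu_d)$, where the vectors $\mu_i\in\mathbb R_{\ge0}^{n_i}$ have a common sum $s(\bmu)$. A \textbf{plan} for $\bmu$ is a nonnegative real array $\pi$ such that $\sum_{\mathbf m:\,m_i=k}\pi(\mathbf m)=\mu_i(k)$ for all $i$ and $k$.

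\begin{definition}
The \textbf{earth mover's distance} with cost $C$ is
\[
\EMD_C(\bmu):=\min_\pi\sum_{\mathbf m}C(\mathbf m)\pi(\mathbf m),
\]
where $\pi$ ranges over the plans for $\bmu$.
\end{definition}

This function is continuous, positively homogeneous, and subadditive. The generalized EMD of \cite{e21} is the case of the \textbf{line cost}
\begin{equation}
\label{linecost}
C(\mathbf m)=\min_{y\in\mathbb R}\sum_{i=1}^d|m_i-y|.
\end{equation}
We allow real plans even when the $\mu_i$ are histograms. If $d=2$, or if $C$ has the Monge property, then some optimal plan for histograms is integral, so our definition agrees with the discrete EMD of \cite{bw,e21}. For other costs with $d\ge3$, the minimum over integral plans can be larger, and we make no claims about it.

From now on, a \textbf{tuple} is an element of $\mathcal C(s,n_1)\times\cdots\times\mathcal C(s,n_d)$ for some $s\ge1$. A \textbf{face} is a sequence $F=(I_1,\dots,I_d)$ of nonempty subsets $I_i\subseteq[n_i]$. It specifies a subarray of $C$, and also a face of the polytope $\mathcal P_{n_1}\times\cdots\times\mathcal P_{n_d}$, of dimension $\dim F=\sum_i(|I_i|-1)$. We order the faces by componentwise inclusion; every interval in this poset is a Boolean lattice. The largest face has dimension
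\[
D:=\sum_{i=1}^d(n_i-1).
\]
The supports of the histograms in a tuple $\bmu$ form a face, denoted by $\supp\bmu$.

\subsection{A reciprocity law}

Fix an integer $r\ge1$, the order of the moment to be computed. For each face $F$, put $e(F):=\dim F+r+1$, and define the following sums over tuples:
\[
H_F(t):=\sum_{\supp\bmu\le F}\EMD_C(\bmu)^r\,t^{s(\bmu)},\qquad
H^\circ_F(t):=\sum_{\supp\bmu=F}\EMD_C(\bmu)^r\,t^{s(\bmu)}.
\]
Thus $H_F=\sum_{G\le F}H_G^\circ$. We also set
\[
N_F(t):=(1-t)^{e(F)}H_F(t).
\]
For the largest face we write $H^{(r)}_C$ and $N^{(r)}_C$. For the line cost and $r=1$, these are the series $H'_{\mathbf n}$ and its numerator $N_{\mathbf n}$ in \cite{e21}.

The next proposition is a weighted form of Stanley's reciprocity theorem \cite{st74}. We prove it in Section \ref{s:proof}.

\begin{prop}
\label{recip}
For every face $F$, the series $N_F$ is a polynomial, and
\[
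t^{e(F)}N_F(1/t)=(1-t)^{e(F)}H_F^\circ(t).
\]
\end{prop}

\section{Moments of $\EMD_C$}
\label{s:moments}

\subsection{An alternating sum over faces}

We isolate the part of $N_F$ that does not come from smaller subarrays, by setting
\[
L_F(t):=\sum_{G\le F}(-1)^{\dim F-\dim G}N_G(t).
\]
This is a polynomial, and M\"obius inversion gives
\begin{equation}
\label{mobius}
N^{(r)}_C=\sum_FL_F.
\end{equation}

\begin{lemma}
\label{local}
Let $F=(I_1,\dots,I_d)$ be a face. Then
\begin{equation}
\label{Lformula}
L_F(t)=\sum_{G\le F}(-t)^{\dim F-\dim G}(1-t)^{e(G)}H_G^\circ(t)=t^{e(F)}L_F(1/t).
\end{equation}
Moreover, $L_F=0$ if $2\max_i|I_i|>e(F)$.
\end{lemma}

\begin{proof}
Substitute $N_K=(1-t)^{e(K)}\sum_{G\le K}H_G^\circ$ into the definition of $L_F$. The series $H_G^\circ$ is then multiplied by
\[
(1-t)^{e(G)}\sum_{G\le K\le F}(-1)^{\dim F-\dim K}(1-t)^{\dim K-\dim G}=(1-t)^{e(G)}(-t)^{\dim F-\dim G},
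\]
since the interval $[G,F]$ is Boolean. This is the first equality. On the other hand,
\[
t^{e(F)}L_F(1/t)=\sum_{G\le F}(-t)^{\dim F-\dim G}\,t^{e(G)}N_G(1/t),
\]
and Proposition \ref{recip} turns this into the same sum.

Let $m=\max_i|I_i|$. A tuple with support $G\le F$ has a histogram with at least $m-(\dim F-\dim G)$ nonempty bins, so every term of the sum in \eqref{Lformula} is divisible by $t^m$. By the symmetry just proved, all exponents in $L_F$ lie between $m$ and $e(F)-m$. This range is empty when $2m>e(F)$.
\end{proof}

\subsection{The general formula}

By Lemma \ref{local}, each $L_F$ is determined by its terms of degree at most $e(F)/2$, and only tuples with few data points can contribute to those terms. We now collect the contribution of each such tuple.

For a tuple $\bmu$, write $s=s(\bmu)$, let $z$ be the total number of empty bins in its $d$ histograms, and put
\[
a:=e(\supp\bmu)-2s=D-z+r+1-2s.
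\]
We call $\bmu$ \textbf{$r$-small} if $a\ge0$. There are finitely many such tuples, and to each we attach the polynomial
\begin{equation}
\label{omega}
\omega_{\bmu}(t):=\sideset{}{'}\sum_{\substack{i,j\ge0\\ i+2j\le a}}(-1)^{i+j}\binom zi\binom{2s+a}{j}\left(t^{i+j}+t^{a-j}\right),
\end{equation}
where the prime means that the terms with $i+2j=a$ are halved. This polynomial does not depend on $C$. In the first two cases it is
\begin{equation}
\label{omega01}
\omega_{\bmu}=1\quad(a=0),\qquad\qquad\omega_{\bmu}=1+(1-z)t\quad(a=1).
\end{equation}

\begin{theorem}
\label{main}
For every cost array $C$ and every $r\ge1$,
\begin{equation}
\label{mainformula}
N^{(r)}_C(t)=\sum_{\bmu\ r\text{-small}}\EMD_C(\bmu)^r\,t^{s(\bmu)}\,\omega_{\bmu}(t).
\end{equation}
With respect to the uniform measures, the $r$th moment of $\EMD_C$ is
\begin{align}
\frac{[t^s]\,(1-t)^{-D-r-1}N_C^{(r)}(t)}{\prod_i\binom{s+n_i-1}{n_i-1}}&\qquad\text{on }\mathcal C(s,n_1)\times\cdots\times\mathcal C(s,n_d),\label{discmoment}\\[1ex]
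\frac{\prod_i(n_i-1)!}{(D+r)!}\,N_C^{(r)}(1)&\qquad\text{on }\mathcal P_{n_1}\times\cdots\times\mathcal P_{n_d}.\label{contmoment}
\end{align}
\end{theorem}

\begin{proof}
Let $R_e$ be the operator on power series that acts term by term, sending $t^k$ to $t^k+t^{e-k}$ if $2k<e$, to $t^k$ if $2k=e$, and to $0$ if $2k>e$. By Lemma \ref{local}, we have $L_F=R_{e(F)}L_F$.

Let $\bmu$ be a tuple with support $G$, so that $e(G)=2s+a$. Let $F\ge G$, and put $i=\dim F-\dim G$, so that $e(F)=2s+a+i$. The contribution of $\bmu$ to the sum in \eqref{Lformula} is
\[
\EMD_C(\bmu)^r\sum_{j\ge0}(-1)^{i+j}\binom{2s+a}{j}t^{s+i+j}.
\]
The operator $R_{e(F)}$ kills $t^{s+i+j}$ if $i+2j>a$. Otherwise it replaces it by $t^s(t^{i+j}+t^{a-j})$, halved when $i+2j=a$. A face $F\ge G$ is obtained by adjoining some of the $z$ empty bins, so each value of $i$ occurs for $\binom zi$ faces. Summing over $F$ and $\bmu$ in \eqref{mobius}, we obtain \eqref{mainformula}.

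Formula \eqref{discmoment} is immediate from the definition of $H_C^{(r)}$. As $s\to\infty$, the uniform measure on $\frac1s\mathcal C(s,n)$ converges weakly to the uniform measure on $\mathcal P_n$. Since $\EMD_C$ is continuous and homogeneous, the continuous moment is the limit of $s^{-r}$ times \eqref{discmoment}. The numerator of \eqref{discmoment} is $N_C^{(r)}(1)s^{D+r}/(D+r)!+O(s^{D+r-1})$, and the denominator is asymptotic to $s^D/\prod_i(n_i-1)!$. This gives \eqref{contmoment}.
\end{proof}

\begin{example}
Let $C$ be any $2\times2\times2$ array, and let $r=1$. There are fifteen $1$-small tuples: the eight with $s=1$, the six with $s=2$ and one empty bin, and $\bmu_0=((1,1),(1,1),(1,1))$. Therefore
\[
N^{(1)}_C(t)=t\sum_{\mathbf m}C(\mathbf m)+t^2\sum_{\text{six }2\times2\text{ slices}}(\text{assignment cost})+(t^2+t^3)\,\EMD_C(\bmu_0).
\]
For the line cost this is $6t+6t^2$, and \eqref{contmoment} gives the expected value $12/4!=1/2$ found in \cite{e21}.
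\end{example}

\subsection{Two distributions}

Now let $d=2$, and let $C$ be a $p\times q$ matrix. For $I\subseteq[p]$ and $J\subseteq[q]$ of equal size, the Birkhoff--von Neumann theorem gives
\[
\EMD_C(\mathbf 1_I,\mathbf 1_J)=A_C(I,J):=\min_{\sigma\colon I\to J\text{ bijective}}\ \sum_{i\in I}C(i,\sigma(i)).
\]
For $k\ge1$, let $S_k$ be the sum of $A_C(I,J)$ over all pairs with $|I|=|J|=k$.

\begin{theorem}
\label{two}
For every $p\times q$ matrix $C$, we have $N^{(1)}_C(t)=\sum_kS_kt^k$; that is, \eqref{headline} holds. Hence the expected value of $\EMD_C$ on $\mathcal C(s,p)\times\mathcal C(s,q)$ is
\begin{equation}
\label{discmean}
\binom{s+p-1}{p-1}^{-1}\binom{s+q-1}{q-1}^{-1}\sum_{k=1}^{s}\binom{s-k+p+q-1}{p+q-1}S_k.
\end{equation}
On $\mathcal P_p\times\mathcal P_q$, the first two moments are
\begin{align}
\E(\EMD_C)&=\frac{(p-1)!\,(q-1)!}{(p+q-1)!}\sum_{|I|=|J|}A_C(I,J),\label{mean}\\
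\E(\EMD_C^2)&=\frac{(p-1)!\,(q-1)!}{(p+q)!}\Bigg(\sum_{|I|=|J|}(2|I|+2-p-q)A_C(I,J)^2+\sum_{(\mu,\nu)}\EMD_C(\mu,\nu)^2\Bigg),\nonumber
\end{align}
where the last sum is over the tuples in which exactly one of the $p+q$ entries is $2$ and the others are $0$ or $1$.
\end{theorem}

\begin{proof}
A tuple $(\mu,\nu)$ has $2s$ data points in $p+q-z$ nonempty bins. Call the difference of these two numbers its number of repeats. Since $D=p+q-2$, we have
\[
a=r-1-(\text{number of repeats}).
\]
So the $1$-small tuples are the pairs $(\mathbf 1_I,\mathbf 1_J)$, all with $a=0$. The $2$-small tuples are those same pairs, now with $a=1$ and $z=p+q-2|I|$, together with the tuples having one repeat, for which $a=0$. Now apply Theorem \ref{main} and \eqref{omega01}.
\end{proof}

\begin{remark}
The sums have exponentially many terms, and no efficient formula should be expected: computing \eqref{discmean} from $C$ and $s$ is $\#\mathrm P$-hard. To see this, take a bipartite graph on $[p]\sqcup[q]$, and let $C$ be $0$ on edges and $2$ on non-edges. For $\varepsilon\in\{0,1\}$, obtain $C_\varepsilon$ by adding a row $0$ and a column $0$ that vanish except for $C_\varepsilon(0,0)=-\varepsilon$. If $|I|=|J|\ge1$ and a largest matching between $I$ and $J$ has $|I|-\delta$ edges, then
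\[
A_{C_\varepsilon}(I\cup\{0\},J\cup\{0\})=\min\{2\delta-\varepsilon,\ 2\max(\delta-1,0)\}.
\]
This equals $-\varepsilon$ if $\delta=0$, and does not depend on $\varepsilon$ otherwise. Hence $S_{p+1}(C_0)-S_{p+1}(C_1)$ counts the $p$-subsets of $[q]$ that can be matched with $[p]$. It can be recovered from the values of \eqref{discmean} for $C_0$, $C_1$, and $s\le p+1$. Counting these subsets is the problem of counting the bases of a transversal matroid, which is $\#\mathrm P$-complete \cite{cpv}.
\end{remark}

\subsection{Dirichlet and exponential masses}
\label{s:dirichlet}

Because Theorem \ref{two} holds for all matrices, we can change the random model by repeating rows and columns. For real vectors $\alpha\in\mathbb R^p$ and $\beta\in\mathbb R^q$, write $\binom\alpha\mu=\prod_i\binom{\alpha_i}{\mu(i)}$, and define the following sum over tuples:
\[
\mathcal G(\alpha,\beta;t):=\sum_{(\mu,\nu)}\binom\alpha\mu\binom\beta\nu\EMD_C(\mu,\nu)\,t^{|\mu|}.
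\]

\begin{corollary}
\label{euler}
For all $\alpha$ and $\beta$, we have
\begin{equation}
\label{eulerformula}
\mathcal G(\alpha,\beta;t)=(1-t)^{|\alpha|+|\beta|}\,\mathcal G(-\alpha,-\beta;t).
\end{equation}
If $\alpha$ and $\beta$ are positive, and $X$ and $Y$ are independent Dirichlet vectors with these parameters, then
\[
\E\,\EMD_C(X,Y)=\frac{\Gamma(|\alpha|)\,\Gamma(|\beta|)}{\Gamma(|\alpha|+|\beta|)}\,\mathcal G(\alpha,\beta;1),
\]
and the series converges absolutely.
\end{corollary}

\begin{proof}
Suppose first that $\alpha$ and $\beta$ consist of positive integers. Replace row $i$ of $C$ by $\alpha_i$ copies and column $j$ by $\beta_j$ copies. The EMD for the enlarged matrix depends only on the total mass in each group of copies. A histogram $\mu$ of such totals arises from $(-1)^{|\mu|}\binom{-\alpha}{\mu}$ histograms and from $\binom\alpha\mu$ subsets. So \eqref{eulerformula} is \eqref{headline} for the enlarged matrix. Each coefficient in \eqref{eulerformula} is a polynomial in $\alpha$ and $\beta$, and the general case follows.

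Now let $\alpha$ and $\beta$ be positive. The histogram of $s$ independent draws from $X$ equals $\mu$ with probability $\binom{-\alpha}{\mu}\big/\binom{-|\alpha|}{s}$. By the law of large numbers and bounded convergence,
\[
[t^s]\,\mathcal G(-\alpha,-\beta;t)=\frac{s^{|\alpha|+|\beta|-1}}{\Gamma(|\alpha|)\,\Gamma(|\beta|)}\big(\E\,\EMD_C(X,Y)+o(1)\big).
\]
As $t\to1^-$, the right-hand side of \eqref{eulerformula} therefore tends to $\frac{\Gamma(|\alpha|+|\beta|)}{\Gamma(|\alpha|)\Gamma(|\beta|)}\E\,\EMD_C(X,Y)$. For the left-hand side, the bound $\binom{\alpha_i}{k}=O(k^{-1-\alpha_i})$ gives $\sum_{|\mu|=s}\big|\binom\alpha\mu\big|=O(s^{-1-\min_i\alpha_i})$, and likewise for $\beta$. Since $\EMD_C(\mu,\nu)=O(s)$, the series converges absolutely at $t=1$.
\end{proof}

For $p=q=1$, equation \eqref{eulerformula} is Euler's transformation of ${}_2F_1(1-\alpha,1-\beta;2;t)$. If instead $\beta=(1,\dots,1)$ and $\alpha=M\lambda$, with $\lambda\in\mathcal P_p$ positive and $M\to\infty$, then only the terms with $s=q$ survive. We find that $q\,\E\,\EMD_C(\lambda,Y)$ is the expected cost of assigning $q$ independent draws from $\lambda$ to the $q$ columns. This is Xu's identity \cite[Theorem 2]{xu} for a finitely supported source.

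There is also a version in which the masses are independent. For $x\in\mathbb R^p_{\ge0}$ and $y\in\mathbb R^q_{\ge0}$, let $V_C(x,y)$ be the least cost of a nonnegative matrix with row sums at most $x$ and column sums at most $y$. For instance, if $-C$ is the biadjacency matrix of a bipartite graph, then $-V_C$ is the maximum flow with vertex capacities $x$ and $y$.

\begin{corollary}
Let $(X,Y)$ have independent exponential entries of mean $1$, and let $(X',Y')$ have independent entries that are uniform on $\{0,2\}$. Then $\E\,V_C(X,Y)=\E\,V_C(X',Y')$ for every matrix $C$.
\end{corollary}

\begin{proof}
Add $M$ zero rows and $M$ zero columns to $C$. If a pair of total mass $s$ restricts to $(x,y)$ on the original bins, then its EMD is at most $|x|\max|C(i,j)|$ in absolute value, and it equals $V_C(x,y)$ whenever $s\ge|x|+|y|$. Apply \eqref{mean} to the enlarged matrix, multiply by $M$, and let $M\to\infty$.

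On the left, $(Mx,My)$ converges in law to $(X,Y)$ with bounded second moments, so the limit is $\E\,V_C(X,Y)$. On the right, each pair $I\subseteq[p]$, $J\subseteq[q]$ extends to a square submatrix in $\binom{2M}{M+|I|-|J|}\sim4^M/\sqrt{\pi M}$ ways. All but polynomially many of these have assignment cost $V_C(\mathbf 1_I,\mathbf 1_J)$. By Stirling's formula, $M$ times the factor in front of the sum is asymptotic to $2^{1-p-q}\,4^{-M}\sqrt{\pi M}$. The limit is thus $2^{1-p-q}\sum_{I,J}V_C(\mathbf 1_I,\mathbf 1_J)=\E\,V_C(X',Y')$.
\end{proof}

\section{The conjecture of Bourn and Willenbring}
\label{s:numerator}

A polynomial is \textbf{$\gamma$-positive of order $m$} if it has the form $\sum_j\gamma_jt^j(1+t)^{m-2j}$ with all $\gamma_j\ge0$. Its coefficients are then symmetric about $m/2$ and unimodal.

\subsection{Two distributions on a metric space}

Let $C$ be a metric on $[n]$, with $n\ge2$. By Kantorovich--Rubinstein duality, $\EMD_C(\mu,\nu)$ depends only on $\mu-\nu$. In particular,
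\begin{equation}
\label{cancel}
A_C(I,J)=A_C(I\setminus J,\,J\setminus I).
\end{equation}

\begin{theorem}
\label{metric}
For every metric $C$ on $[n]$,
\[
N_C^{(1)}(t)=\sum_{j=1}^{\lfloor n/2\rfloor}\gamma_j\,t^j(1+t)^{n-2j},\qquad\text{where}\quad\gamma_j=\sum_{\substack{|I|=|J|=j\\ I\cap J=\varnothing}}A_C(I,J).
\]
In particular, $N^{(1)}_C$ is palindromic and unimodal. Moreover, the sequence $S_k/\binom nk$ is log-concave, and hence so is the sequence $S_k$ of its coefficients.
\end{theorem}

\begin{proof}
In Theorem \ref{two}, group the pairs $(I,J)$ according to $(I\setminus J,J\setminus I)$. If these two sets have size $j$, then $I\cap J$ is an arbitrary subset of the other $n-2j$ points. Together with \eqref{cancel}, this gives the expansion.

Let $g_k=S_k/\binom nk^2$ be the average assignment cost in size $k$, with $g_0=0$. By the first part, $g_k=g_{n-k}$. If $|I|=|J|=k+1$, then
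\[
k(k+1)\,(\mathbf 1_I,\mathbf 1_J)=\sum_{i\in I,\ j\in J}(\mathbf 1_{I\setminus\{i\}},\mathbf 1_{J\setminus\{j\}}).
\]
Applying subadditivity and averaging over $I$ and $J$, we get $g_{k+1}\le\frac{k+1}{k}g_k$ for $1\le k\le n-1$. Replacing $k$ by $n-k$ gives $g_{k-1}\le\frac{n-k+1}{n-k}g_k$. The product of these two inequalities is
\[
\binom n{k-1}g_{k-1}\cdot\binom n{k+1}g_{k+1}\le\binom nk^2g_k^2.\qedhere
\]
\end{proof}

For four points on the line, this gives $20t(1+t)^2+16t^2$, in agreement with the table in \cite{dz}.

\subsection{Nonreal roots}

Both conclusions of Theorem \ref{metric} are what one would expect of a real-rooted polynomial. However, the theorem of Ding and Zeng does not extend to all metrics.

\begin{theorem}
\label{nonreal}
There is a finite metric $C$, with all nonzero distances equal to $1$ or $2$, such that $N_C^{(1)}$ has a nonreal root.
\end{theorem}

\begin{proof}
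Let $T$ be the tree whose root has $b$ children, each of which is the parent of $16$ leaves. It has $h=1+17b$ vertices. Our space consists of the $n=mh$ vertices of $m$ disjoint copies of $T$. Adjacent vertices are at distance $1$, and all other distinct vertices are at distance $2$. We will choose $b$ first, and then take $m$ large.

\emph{Step 1: reduction to one copy.} Given any two subsets $I$ and $J$, give the sign $+$ to the vertices in $I\setminus J$ and the sign $-$ to those in $J\setminus I$. Let $f(I,J)$ be the number of signed vertices, minus the largest size of a matching in the forest whose edges all join opposite signs. Then $f$ is additive over the copies of $T$. By \eqref{cancel}, we have $f(I,J)=A_C(I,J)$ when $|I|=|J|$.

Give the pair $(I,J)$ the weight $(xe^{i\theta})^{|I|}(xe^{-i\theta})^{|J|}/(1+x)^{2n}$, and put $\lambda=x/(1+x)^2$. At each vertex, the states $+$, $-$, and unsigned then have weights $\lambda e^{i\theta}$, $\lambda e^{-i\theta}$, and $1-2\lambda$, whose sum is $1-4\lambda\sin^2(\theta/2)$. Let $P(\lambda,\theta)$ be the weighted sum of $f$ over the states of one copy of $T$. Averaging over $\theta$ selects the pairs with $|I|=|J|$, so Theorem \ref{two} gives
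\begin{equation}
\label{integral}
\frac{N_C^{(1)}(x^2)}{(1+x)^{2n}}=\frac m{2\pi}\int_{-\pi}^{\pi}\big(1-4\lambda\sin^2(\theta/2)\big)^{M}P(\lambda,\theta)\,d\theta,\qquad M=(m-1)h.
\end{equation}
Since $1-4\lambda=\big(\frac{1-x}{1+x}\big)^2$, the half-plane $\operatorname{Re}x>0$ maps onto the disc $\Omega=\{\lambda:|1-4\lambda|<1\}$. On each compact subset of $\Omega$ there is a $c>0$ such that
\[
|1-4\lambda\tau|\le(1-\tau)+\tau|1-4\lambda|\le1-c\tau\qquad(0\le\tau\le1).
\]
Substitute $\theta=y/\sqrt M$. By dominated convergence, $\sqrt M$ times the integral in \eqref{integral} tends to $P(\lambda,0)\sqrt{\pi/\lambda}$ as $m\to\infty$, locally uniformly on $\Omega$.

Suppose that $P(\lambda,0)$ is a nonzero polynomial with a root in $\Omega$. By Hurwitz's theorem, for all large $m$ the polynomial $N_C^{(1)}$ has a root $x^2$ with $\operatorname{Re}x>0$. This root does not lie in $(-\infty,0]$. It is not positive either, because $N_C^{(1)}$ is nonzero with nonnegative coefficients. So it suffices to find a root of $P(\lambda,0)$ in $\Omega$.

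\emph{Step 2: computing $P(\lambda,0)$.} For $0<\lambda<1/2$, this is the expected value of $f$ when the vertices of $T$ independently receive each sign with probability $\lambda$. A largest matching is obtained by first matching every child that has an oppositely signed leaf to one such leaf, and then matching the root to a remaining child if possible. Put $w(\lambda)=1-\lambda(1-\lambda)^{16}$. The expected size of the matching is
\[
2b\lambda\big(1-(1-\lambda)^{16}\big)+2\lambda\big(1-w(\lambda)^b\big).
\]
Subtracting this from $2h\lambda$, we obtain
\[
P(\lambda,0)=2\lambda\,Q_b(\lambda),\qquad\text{where}\quad Q_b(\lambda)=b\big(16+(1-\lambda)^{16}\big)+w(\lambda)^b.
\]

\emph{Step 3: finding a root.} We use a normal-family argument of the kind found in \cite{sokal}. The point $\lambda_0=(1+i)/5$ lies in $\Omega$, and $\lambda_0(1-\lambda_0)^{16}$ has argument $\pi/4-16\arctan(1/4)\approx-3.13$. Its real part is thus negative, and so $|w(\lambda_0)|>1$. On the other hand, $|w|<1$ in a neighborhood of $1/4$, and $|1-\lambda|<1$ throughout $\Omega$.

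Suppose that no $Q_b$ vanishes in $\Omega$. Then the functions $\frac1b\log|Q_b|$ are harmonic on $\Omega$ and uniformly bounded above. As $b\to\infty$, they tend to $0$ near $1/4$, and to $\log|w(\lambda_0)|>0$ at $\lambda_0$. By Harnack's inequality, a subsequence converges locally uniformly to a harmonic function on $\Omega$. That function vanishes on an open set but not at $\lambda_0$, which is impossible.
\end{proof}

\subsection{Many distributions on the line}

We return to the setting of \cite{e21}. For $d>2$ the weights $\omega_{\bmu}$ need not be positive, so we argue differently, by adapting Br\"and\'en's decomposition of sign-graded posets \cite{branden} to weighted sums.

\begin{theorem}
\label{line}
Let $C$ be the line cost \eqref{linecost} on $[n]^d$, with $n,d\ge2$. For every $r\ge1$, the polynomial $N_C^{(r)}$ is $\gamma$-positive of order $(d-1)(n-1)+r$.
\end{theorem}

\begin{proof}
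Let $P=[d]\times[n-1]$. For $\bmu\in\mathcal C(s,n)^d$ with $s\ge0$, put
\[
y(i,k)=\frac k2+\mu_i(1)+\cdots+\mu_i(k),\qquad y_*=\frac n2+s.
\]
This is a bijection onto the set of all $(y,y_*)$ such that $y(i,k)\in\frac k2+\mathbb Z$, $y_*\in\frac n2+\mathbb Z$, and
\begin{equation}
\label{chains}
0<y(i,1)<\cdots<y(i,n-1)<y_*\qquad\text{for every }i.
\end{equation}

By \cite[Proposition 3.6]{e24}, $\EMD_C(\bmu)$ is the sum over $k\in[n-1]$ of the function \eqref{linecost}, evaluated at the $k$th partial sums of $\mu_1,\dots,\mu_d$. That function is invariant under translation, and at any real vector $\mathbf m$ it equals $\int_{\mathbb R}\min(\#\{i:m_i\le\tau\},\#\{i:m_i>\tau\})\,d\tau$. Therefore
\[
\EMD_C(\bmu)=\sum_{\varnothing\ne U\subsetneq P}c(U)\,g_U,\qquad g_U:=\max\Big(0,\ \min_{P\setminus U}y-\max_Uy\Big).
\]
Here $c(U)=\sum_k\min(U_k,d-U_k)\ge0$, where $U_k=\#\{i:(i,k)\in U\}$. It follows that $\EMD_C(\bmu)^r$ is a nonnegative combination of monomials of degree $r$ in the $g_U$.

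List the elements of $P$ in increasing order of $y$, and cut the list into maximal runs $B_1,\dots,B_\ell$ on which $k$ has constant parity. Ties occur only between elements of the same parity, so the sequence of sets $(B_1,\dots,B_\ell)$ is well defined; call it the \textbf{pattern} of $\bmu$. The list starts with $k=1$ and ends with $k=n-1$, and $(i,k)$ always lies in an earlier run than $(i,k+1)$. Hence
\begin{equation}
\label{parity}
\ell+1\ge n\qquad\text{and}\qquad\ell+1\equiv n\pmod2.
\end{equation}
Conversely, fix a pattern that occurs. Any $(y,y_*)$ with the prescribed fractional parts and with $0<y(B_1)<\cdots<y(B_\ell)<y_*$ satisfies \eqref{chains} and has that pattern. (Inequalities between sets are meant elementwise.)

Now fix a pattern and a monomial in the $g_U$ that does not vanish identically on it. The sets $U$ occurring in the monomial, together with the sets $B_1\cup\cdots\cup B_j$, form a chain. This chain cuts $P$ into consecutive pieces $P_1,\dots,P_\kappa$, each contained in one run. The points that have the given pattern, and at which the monomial is nonzero, are exactly those with
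\[
0<y(P_1)<\cdots<y(P_\kappa)<y_*.
\]
They are parametrized by the following independent choices:
\begin{itemize}
\item for each piece, the restriction of $y$ minus its minimum, which is any nonnegative integer vector with minimum $0$;
\item the $\ell+1$ gaps before, between, and after the runs, each in $\frac12+\mathbb Z_{\ge0}$, and each occurring in the monomial with some exponent $m\ge0$;
\item the other $\kappa-\ell$ gaps, each a positive integer, and each occurring with some exponent $m\ge1$.
\end{itemize}
The number $y_*$ is the sum of all the gaps and of the maxima of these vectors. So the sum of $t^{y_*}$ times the monomial is a product, with one factor for each choice.

To describe the factors, set
\[
u=\frac{t^{1/2}}{1-t},\qquad v=\frac{1+t}{1-t},\qquad\partial=t\frac d{dt},\qquad\text{so that}\qquad\partial u=\tfrac12uv,\quad\partial v=2u^2.
\]
The two kinds of gap contribute
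\[
\sum_{g\in\frac12+\mathbb Z_{\ge0}}g^mt^g=\partial^mu\qquad\text{and}\qquad\sum_{g\ge1}g^mt^g=\partial^{m-1}(u^2).
\]
For $g\ge1$, there are $(g+1)^b-2g^b+(g-1)^b$ vectors in $\mathbb Z^b$ with minimum $0$ and maximum $g$. So a piece of size $b$ contributes
\[
(1-t)^2\sum_{g\ge0}(g+1)^bt^g=u^{-2}\,\partial^{b-1}(u^2).
\]
These three factors are homogeneous polynomials in $u$ and $v$ with nonnegative coefficients, of degrees $m+1$, $m+1$, and $b-1$. The first involves only odd powers of $u$, and the other two only even powers. The whole product has degree $(\kappa+1+r)+(|P|-\kappa)=D+r+1$. By \eqref{parity}, every exponent of $u$ in it has the form $n+2j$ with $j\ge0$.

Summing over the patterns and monomials, we conclude that
\[
t^{n/2}H_C^{(r)}(t)=\sum_{j\ge0}\gamma_j\,u^{n+2j}v^{D+r+1-n-2j}
\]
with all $\gamma_j\ge0$. Multiplying by $t^{-n/2}(1-t)^{D+r+1}$ completes the proof, since $D+r+1-n=(d-1)(n-1)+r$.
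\end{proof}

We do not know whether these polynomials are always real-rooted.

\begin{remark}
Theorems \ref{metric} and \ref{line} cannot be merged. Let $\rho$ be the metric on the star with center $o$ and leaves $1,2,3$. Take $d=3$ and $r=1$, and let $C(\mathbf m)=\min_y\sum_i\rho(m_i,y)$. Write $\bmu+\mathbf 1$ for the result of adding one point to every bin. Proposition \ref{recip} gives
\[
t^7N_C^{(1)}(1/t)=(1-t)^{11}\sum_{\bmu}\EMD_C(\bmu+\mathbf 1)\,t^{s(\bmu)}.
\]
This polynomial and $N_C^{(1)}$ both begin in degree $1$, so they coincide if $N_C^{(1)}$ is palindromic. We always have $\EMD_C(\bmu+\mathbf 1)\le\EMD_C(\bmu)$, and the inequality is strict for $\bmu=(\mathbf 1_{\{1,2\}},\mathbf 1_{\{1,3\}},\mathbf 1_{\{2,3\}})$. Indeed, every triple available to $\bmu$ costs at least $2$, so $\EMD_C(\bmu)\ge4$. But the triples $(1,1,o)$, $(2,o,2)$, and $(o,3,3)$, together with constant triples, show that $\EMD_C(\bmu+\mathbf 1)\le3$. Hence $N_C^{(1)}$ is not palindromic.
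\end{remark}

\section{Connections to algebraic geometry}
\label{s:geometry}

It was observed in \cite{bw,e21} that the series counting all tuples is the Hilbert series of the Segre embedding. A generic cost array determines a Gr\"obner degeneration of this embedding, so our results can be read as statements about all such degenerations at once.

\subsection{Sums of transportation polytopes}

Let $d=2$, and let $\mathcal T(\mu,\nu)\subset\mathbb R^{p\times q}$ be the polytope of plans for $(\mu,\nu)$. Then $\mathcal B(I,J):=\mathcal T(\mathbf 1_I,\mathbf 1_J)$ is a Birkhoff polytope, namely the Newton polytope of the minor with rows $I$ and columns $J$.

\begin{corollary}
For every $s\ge1$, we have the following equality of Minkowski sums:
\[
\sum_{(\mu,\nu)\in\mathcal C(s,p)\times\mathcal C(s,q)}\mathcal T(\mu,\nu)=\sum_{k=1}^s\binom{s-k+p+q-1}{p+q-1}\sum_{|I|=|J|=k}\mathcal B(I,J).
\]
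\end{corollary}

\begin{proof}
By \eqref{discmean}, every linear functional $C$ has the same minimum on the two sides.
\end{proof}

Up to reflection and translation, the left-hand side is the degree-$s$ state polytope of the ideal of $2\times2$ minors \cite[Chapter 7]{sturmfels}. After rescaling, it converges as $s\to\infty$ to a fiber polytope, namely the secondary polytope of $\mathcal P_p\times\mathcal P_q$ \cite{bs}. We thereby recover the theorem of \cite{gkz} that this secondary polytope is the Newton polytope of the product of all minors (see also \cite{bb}). Conversely, that theorem implies \eqref{mean}.

\subsection{Hyperdeterminants}

Let $d$ be arbitrary and $r=1$. For a face $F$, put $k_i=|I_i|-1$. Lemma \ref{local} says that $L_F=0$ whenever some $k_i$ exceeds the sum of the others. This is exactly the condition under which the subarray $F$ has no hyperdeterminant \cite[Chapter 14]{gkz}.

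At $t=1$, the agreement is explained by \cite[Chapters 7 and 10]{gkz}. The secondary polytope of $F$ is the Newton polytope of the product of the hyperdeterminants of all its subarrays, and by \eqref{contmoment} the minimum of $C$ on that polytope is $N_F(1)$. By M\"obius inversion, $L_F(1)$ is the least $C$-weight of a monomial in the hyperdeterminant of $F$. The polynomials $L_F$ thus refine the tropical hyperdeterminant, and for $r>1$ they extend it to the formats in which one $k_i$ exceeds the sum of the others by less than $r$.

\section{Proof of Proposition \ref{recip}}
\label{s:proof}

It remains to prove the reciprocity law. We use half-open decompositions, as in \cite{kv}; see \cite{bajo} for their use with polynomial weights.

Fix a face $F=(I_1,\dots,I_d)$. For $\mathbf m\in I_1\times\cdots\times I_d$, let $v_{\mathbf m}$ be the tuple whose $i$th histogram is a single point in bin $m_i$. Let $K$ be the cone generated by the $v_{\mathbf m}$. We work inside its linear span, which has dimension $k=\dim F+1$, and we let $\Lambda$ be the lattice of integer vectors in that span. The nonzero lattice points of $K$ are the tuples with support at most $F$, and the interior lattice points are the tuples with support equal to $F$.

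\begin{lemma}
\label{triang}
The cone $K$ has a triangulation into simplicial cones, each generated by some of the $v_{\mathbf m}$, such that $\EMD_C$ is linear on each of them.
\end{lemma}

\begin{proof}
A plan for $\bmu\in K$ is the same thing as an expression of $\bmu$ as a nonnegative combination of the $v_{\mathbf m}$. Hence the graph of $\EMD_C$ over $K$ is the lower boundary of the cone generated by the vectors $(v_{\mathbf m},C(\mathbf m))$. The lower faces project to a subdivision of $K$, with $\EMD_C$ linear on each cell. This subdivision can be refined to a triangulation without adding new rays.
\end{proof}

\begin{proof}[Proof of Proposition \ref{recip}]
Take a triangulation as in Lemma \ref{triang}. Choose a vector $\xi$ in the interior of $K$ that lies on none of the hyperplanes spanned by facets of its maximal cones. For each maximal cone $\sigma$, define
\[
\sigma^\pm:=\{x:\ x\pm\varepsilon\xi\in\operatorname{int}\sigma\ \text{ for all sufficiently small }\varepsilon>0\}.
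\]
We have $x+\varepsilon\xi\in\operatorname{int}K$ for all small $\varepsilon>0$ exactly when $x\in K$. We have $x-\varepsilon\xi\in\operatorname{int}K$ for all small $\varepsilon>0$ exactly when $x\in\operatorname{int}K$. By the choice of $\xi$, these perturbed points avoid all the facet hyperplanes. So the sets $\sigma^+$ partition $K$, and the sets $\sigma^-$ partition $\operatorname{int}K$.

Fix $\sigma$, with generators $v_1,\dots,v_k$, and let $\phi$ be the linear function that agrees with $\EMD_C$ on $\sigma$. Write $\xi=\sum_j\xi_jv_j$, where every $\xi_j$ is nonzero. A point $\sum_jx_jv_j$ lies in $\sigma^\pm$ if and only if $x_j\ge0$ whenever $\pm\xi_j>0$, and $x_j>0$ whenever $\pm\xi_j<0$. Let $\Pi^\pm$ be the finite set of lattice points with $x_j\in[0,1)$ in the first case and $x_j\in(0,1]$ in the second. Each lattice point of $\sigma^\pm$ is uniquely a point of $\Pi^\pm$ plus a nonnegative integer combination of the $v_j$. Since $s(v_j)=1$, it follows that
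\begin{equation}
\label{cone}
\Phi^\pm(w,t):=\sum_{x\in\sigma^\pm\cap\Lambda}\exp(w\phi(x))\,t^{s(x)}=\frac{\sum_{x\in\Pi^\pm}\exp(w\phi(x))\,t^{s(x)}}{\prod_{j=1}^k\big(1-t\exp(w\phi(v_j))\big)}.
\end{equation}
The map $x\mapsto v_1+\cdots+v_k-x$ is a bijection from $\Pi^+$ to $\Pi^-$. Therefore, as rational functions of $t$,
\begin{equation}
\label{flip}
\Phi^+(-w,1/t)=(-1)^k\,\Phi^-(w,t).
\end{equation}

Now differentiate $r$ times with respect to $w$, set $w=0$, and sum over $\sigma$. The origin contributes nothing because $r\ge1$, so the functions $\Phi^+$ yield $H_F$ and the functions $\Phi^-$ yield $H_F^\circ$. By \eqref{cone}, each of these is a polynomial divided by $(1-t)^{k+r}$. Since $k+r=e(F)$, this shows that $N_F$ is a polynomial. From \eqref{flip} we obtain
\[
H_F(1/t)=(-1)^{e(F)}H_F^\circ(t).
\]
Multiplying both sides by $(t-1)^{e(F)}$ gives $t^{e(F)}N_F(1/t)=(1-t)^{e(F)}H_F^\circ(t)$.
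\end{proof}

\end{document}
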